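# How Many SVDs Does It Take to Forget the Covariance? Sharp Thresholds for Normalized Coherence Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Coherence Pursuit rescales the data points to unit length and then whitens them with one singular value decomposition (SVD). The first step removes unknown scales, and the second removes an unknown linear map. We ask what happens when both distortions are present. We consider arbitrary low-rank inliers among $n_o$ elliptical outliers of arbitrary shape, with $\gamma>1$ outliers per dimension, and determine the exact worst-case recovery thresholds. Leverage Scores need on the order of $\log n_o$ inliers per dimension of the subspace. The symmetric score, whose analysis was open, needs an explicit constant between $2\gamma-1$ and $2\gamma+1$. A leave-one-out reweighting and a second SVD lower the threshold to $\gamma$. When iterated on elliptical samples of polynomial size, the same reweighting computes Tyler's M-estimator to any fixed inverse-polynomial accuracy with a constant number of SVDs, whatever the condition number. Tyler's own iteration provably cannot do this.

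## I. Introduction

In the column-wise model of robust PCA, the matrix $\mathbf D\in\mathbb R^{M_1\times M_2}$ contains $n_i$ inliers, which span an $r$-dimensional subspace $\mathcal U$, and $n_o$ outliers, which lie outside it. The goal is to find $\mathcal U$.

Rahmani and Li [1] proposed two closed-form methods. Both normalize the columns and form the hat matrix $\mathbf H=\mathbf D^T(\mathbf D\mathbf D^T)^{\dagger}\mathbf D$, whose diagonal entries $\ell_i$ are the Leverage Scores. Asymmetric and Symmetric Normalized Coherence Pursuit (ANCP and SNCP) use the scores
$$
x_A(i)=\frac1{\ell_i},\qquad x_S(i)=\sum_{j=1}^{M_2}\frac{H_{ij}^2}{\ell_i\ell_j}.
$$
Columns are collected in decreasing order of score until they span $r$ dimensions.

The hat matrix is invariant under invertible linear maps, but the normalization which precedes it is not. If the outliers are anisotropic, normalization can give them very unequal weights. We ask how much this costs in the worst case, and whether a fixed number of SVDs can undo it.

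### A. Summary of Contributions

- We prove that, on the outliers, the SNCP score is asymptotically an *affine* function of the Leverage Score. This gives a guarantee for all log-concave outliers which involves neither a condition number nor their distance from $\mathcal U$.
- A new method with two SVDs is presented. At any rank, it needs asymptotically at most $r$ more inliers in general position than the limit of Tyler's iteration.
- The exact worst-case thresholds of the three methods are found for elliptical outliers. With two outliers per dimension, they are about $5.3\log n_o$ for ANCP, $4.2$ for SNCP, and $2$ for the new method.
- For $n$ elliptical samples in dimension $m$, we compute Tyler's M-estimator to accuracy $(C\sqrt{\log n/m})^{\lceil k/2\rceil}$ with $k$ SVDs.

### B. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The outliers span a subspace $\mathcal U_o$ of dimension $m$, and $q=\dim(\mathcal U+\mathcal U_o)-r$. Thus $m-r\le q\le m$. We abbreviate $n=n_o$.

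The *redundancy* $\nu$ of the inliers is $1/r$ times the smallest number of inliers whose removal leaves a set that does not span $\mathcal U$. For inliers in general position, $\nu=(n_i-r+1)/r$.

Limits are taken along arbitrary sequences of instances with $m\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ depend only on the fixed parameters $\epsilon$ and $\gamma$.

## II. Related Work

**Closed-form methods.** Coherence Pursuit [2] ranks points by their inner products with the data. In [1], the reciprocal of the Leverage Score was identified with the optimal value of a quadratic Innovation Search. This gave guarantees for ANCP with outliers that are uniform on a sphere or isotropically clustered. SNCP performed better in most of the experiments in [1], but its analysis was left open.

**Tyler's M-estimator.** For data in general position, the limit of Tyler's iteration [3] recovers $\mathcal U$ when $n_i/r>n_o/q$ [4], and also at equality [5]. Hardt and Moitra [6] reached this ratio by searching for linear dependencies, and gave evidence that it cannot be improved for worst-case data. Distributional assumptions allow smaller ratios [7], [8]. Polynomial-time recovery at the ratios considered here is therefore known. Our subject is what a ranking based on one or two SVDs can do.

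For elliptical samples with trace-normalized shape $\Sigma$, Franks and Moitra [9] proved linear convergence of Tyler's iteration. The best published bound we know is that of Lau and Ramachandran [10], who obtain accuracy $\zeta$ in $O(|\log\det\Sigma|+m+\log(1/\zeta))$ iterations when $n\gtrsim m$. Newton-type methods handle general data with a polylogarithmic overhead that depends on conditioning [11]. Estimators using a fixed number of Tyler steps were studied in fixed dimension in [12].

**Leave-one-out analysis.** We use the standard rank-one resolvent method of random matrix theory. It was applied to robust scatter estimators at their fixed points in [13]–[15]. Leave-one-out fixed-point equations serve as a proof device in [13], and the update (3) below has the form of the power control iteration of [16]. The new point is that this update erases the unknown covariance in one step and then contracts at a rate which tends to zero.

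## III. Robust PCA with Leave-One-Out Innovation

> **Algorithm 1: Leave-One-Out Normalized Coherence Pursuit (LNCP)**
>
> **Input.** The matrix $\mathbf D$ and the dimension $r$.
>
> 1. Normalize the columns and compute their Leverage Scores $\ell_i$.
> 2. Multiply column $i$ by $\sqrt{(1-\ell_i)/\ell_i}$.
> 3. Compute the new Leverage Scores $\ell_i'$ and set $x_L(i)=1/\ell_i'$. If $\ell_i=1$, set $x_L(i)=1$.
> 4. Collect columns of $\mathbf D$ in decreasing order of $x_L$ until they span $r$ dimensions.
>
> **Output.** The span of the collected columns.

### A. Explaining the Reweighting Using Innovation Search

Give column $j$ a weight $w_j$, and remove the point itself from the quadratic cost of [1]:
$$
G_i(\mathbf w)=\min_{\mathbf c^T\mathbf d_i=1}\ \sum_{j\ne i}w_j(\mathbf c^T\mathbf d_j)^2. \tag{1}
$$
The omitted term equals $w_i$. For $w_i>0$, Lemma 1 of [1] therefore gives $G_i(\mathbf w)=w_i(1-\ell_i)/\ell_i$, where $\ell_i$ is the leverage in the weighted data.

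Up to scale, Tyler's iteration is $\mathbf w\mapsto\mathbf w+G(\mathbf w)$, whereas Step 2 is $\mathbf w\mapsto G(\mathbf w)$. We will see that $G(\mathbf w)$ is almost correct even when $\mathbf w$ is badly distorted. Tyler's iteration retains the distortion in its first term.

### B. A Condition for Exact Recovery

**Lemma 1.** *For each of ANCP, SNCP and LNCP, if every outlier has score less than $\nu$, then the output is $\mathcal U$.*

The lemma is deterministic, so no model for the inliers is needed. It does not assert that every inlier outranks every outlier.

## IV. Theoretical Studies

**Assumption 1.** The inliers are fixed nonzero vectors. The outliers are $\mathbf b_j=\xi_j\Gamma\mathbf z_j$, where $\Gamma\in\mathbb R^{M_1\times m}$ is fixed and has rank $m$. The $\mathbf z_j$ are i.i.d. and log-concave, with $\mathbb E\,\mathbf z_j\mathbf z_j^T=\mathbf I$. The nonzero scalars $\xi_j$ are arbitrary and may depend on all the data.

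Every log-concave law, centered or not, has the form $\Gamma\mathbf z$. We call the outliers *elliptical* when $\mathbf z_j$ is standard Gaussian. Since the $\xi_j$ are arbitrary, this covers all centered elliptical laws without an atom at the origin.

**Assumption 2.** $n_o/m\to\gamma\in(1,\infty)$ and $n_i\log^4n_o=o(\nu n_o)$.

The second condition implies $r=o(m/\log^4m)$. The two are equivalent for inliers in general position with $\nu\ge1$.

**Proof Strategy.** Normalization gives $\mathbf z_j$ the weight $\|\Gamma\mathbf z_j\|^{-2}$, which can be heavy-tailed. The weighted scatter matrix can therefore have very large eigenvalues. However, we show that its *inverse* has no dominant eigenvalue, whatever $\Gamma$ is. Leave-one-out quadratic forms then concentrate, and the worst case over $\Gamma$ becomes a one-dimensional problem.

### A. SNCP with Log-Concave Outliers

**Theorem 2.** *Under Assumptions 1 and 2, w.h.p. and uniformly over the outliers $j$,*
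$$
x_S(j)=1+\kappa(1-\ell_j)+o(1+\nu),\qquad
\kappa=\frac{\sum_k(1-\ell_k)}{\sum_k\ell_k(1-\ell_k)},
$$
*where the sums run over the outliers. Moreover, $\kappa\le5\gamma+o(1)$. Hence SNCP recovers $\mathcal U$ w.h.p. if $\nu\ge(1+\epsilon)(1+5\gamma)$ for a fixed $\epsilon>0$.*

This explains the benefit of symmetrization. An outlier with unusually small leverage receives a very large ANCP score, but its SNCP score saturates at $1+\kappa$.

### B. Two SVDs at Any Rank

**Theorem 3.** *Under Assumption 1, suppose that $n_o\ge(1+\epsilon)m$ and $\delta=\sqrt{n_o}\log^2n_o/q\to0$. Then w.h.p. every outlier satisfies $x_L(j)\le(1+C\delta)n_o/q$. Hence LNCP recovers $\mathcal U$ w.h.p. if $\nu>(1+C\delta)n_o/q$.*

There is no restriction on $r$, and $n_o$ may be almost as large as $q^2$. For inliers in general position, it suffices that $n_i\ge(1+C\delta)rn_o/q+r$. The limit of Tyler's iteration requires $n_i\ge rn_o/q$.

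### C. Sharp Thresholds with Elliptical Outliers

Consider elliptical outliers under Assumptions 1 and 2. We say that a method has *threshold* $\tau$ if, for every small fixed $\epsilon>0$:

- it succeeds w.h.p. on every sequence of instances with $\nu\ge(1+\epsilon)\tau$;
- it fails w.h.p. on some sequence with $\nu\ge(1-\epsilon)\tau$ and inliers in general position.

Let $g\sim\mathcal N(0,1)$, and let $a>0$ be the unique solution of
$$
\mathbb E\,\frac{a^2}{a^2+g^2}=\frac1\gamma. \tag{2}
$$

**Theorem 4.** *The thresholds of ANCP, SNCP and LNCP are*
$$
\tau_A=\frac{2\log n_o}{a^2},\qquad
\tau_S=1+\frac{2(\gamma-1)}{1-a^2(\gamma-1)},\qquad
\tau_L=\gamma .
$$
*Furthermore, $2\gamma-1<\tau_S\le2\gamma+1$, and $2/a^2\sim\pi\gamma^2$ as $\gamma\to\infty$.*

The worst covariance has one dominant direction, as when one feature is recorded in much smaller units than the others. Against it, no constant redundancy protects ANCP, while SNCP loses only a factor of about two.

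The proof also shows that leverage ranking after any fixed number of Tyler steps can fail when $\nu<\gamma$. Such methods therefore cannot avoid the additional $r$ inliers in Theorem 3.

### D. Computing Tyler's M-Estimator

Suppose now that there are no inliers and that $M_1=m$. Tyler's estimator $\hat\Sigma$ is the solution, unique up to scale for data in general position, of
$$
\hat\Sigma=\frac mn\sum_j\frac{\mathbf d_j\mathbf d_j^T}{\mathbf d_j^T\hat\Sigma^{-1}\mathbf d_j}.
$$
Normalize the columns. Let $\mathbf w^{(0)}$ be the indicator of the first $\min(n,2m)$ columns, and set
$$
\mathbf w^{(k)}=G(\mathbf w^{(k-1)}),\qquad \Sigma_k=\sum_jw^{(k)}_j\mathbf d_j\mathbf d_j^T. \tag{3}
$$
Each step takes one SVD and $O(nm^2)$ operations. Let $\operatorname{err}(\Sigma)$ be the logarithm of the condition number of $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$.

**Theorem 5.** *Suppose the columns are elliptical, $n\ge(1+\epsilon)m$, and $\eta=\sqrt{\log n/m}\to0$.*

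*(a) For every $\Gamma$, w.h.p., $\operatorname{err}(\Sigma_k)\le(C\eta)^{\lceil k/2\rceil}$ for all $k\ge1$.*

*(b) Suppose also that $n/m\to\gamma<\infty$, and let $\mathbf T_k$ be the iterates of Tyler's method started at the identity. For some $\Gamma$, w.h.p., $\operatorname{err}(\mathbf T_k)\ge\log n-k\log(n/m)$ for all $k\ge1$.*

The closed-form matrix $\Sigma_1$ already has vanishing error, whereas Tyler's iteration can need $\Omega(\log n)$ steps to reach bounded error. For $n$ polynomial in $m$, accuracy $m^{-A}$ takes $4A+O(1)$ SVDs. This removes both the dimension and the conditioning from the iteration count of [10]. The result of [10] has a stronger probability bound and does not need $\log n=o(m)$.

## V. Conclusion

With unknown scales and an unknown covariance, Leverage Scores lose an unbounded factor relative to Tyler's estimator. Symmetrization reduces the loss to about two, and a leave-one-out step removes this factor. The same step computes Tyler's estimator with a constant number of SVDs. The results are asymptotic, and the recovery theorems assume noiseless inliers. The noisy case remains open, as does the best constant in Theorem 2.

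## VI. Proofs

We may assume $\epsilon\le1$. The following known facts are used throughout.

**Lemma 6.** *Let $\mathbf z,\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^m$ be i.i.d. and log-concave with $\mathbb E\,\mathbf z\mathbf z^T=\mathbf I$, where $m\le n\le m^2$ and $m$ is large. Let $\mathbf B\ne0$ be a fixed matrix and put $L=\log^2n$.*

*(i) $\mathbb P(\|\mathbf B\mathbf z\|\le s\|\mathbf B\|_F)\le Cs$ for all $s>0$* [17].

*(ii) $\big|\|\mathbf B\mathbf z\|-\|\mathbf B\|_F\big|\le L\|\mathbf B\|$ with probability at least $1-n^{-3}$* [18], [19].

*(iii) $\|\sum_j\mathbf z_j\mathbf z_j^T\|\le Cn$ w.h.p.* [20].

*(iv) $\mathbb P(\|\mathbf B\mathbf z\|>us)\le\mathbb P(\|\mathbf B\mathbf z\|>s)^{(u+1)/2}$ for $u\ge1$ and $s>0$* [21].

*For standard Gaussian vectors, these hold for all $n\ge m$, with $L=C\sqrt{\log n}$.*

Part (ii) combines the $O(\log m)$ bound on the Poincaré constant with exponential concentration of Lipschitz functions. Parts (ii) and (iii) are usually stated for centered isotropic vectors. They apply here because $\mathbf z$ is a linear contraction of such a vector plus a mean of norm at most one.

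### A. Proof of Lemma 1

The inlier block of a hat matrix has rank at most $r$ and norm at most one, so its trace is at most $r$. For ANCP, this says that
$$
\sum_{i\text{ inlier}}1/x(i)\le r. \tag{4}
$$
All scores are at least one, so the hypothesis gives $\nu>1$, and no inlier has $\ell_i=1$. Thus (4) also holds for LNCP.

For SNCP, write $\mathbf H=\mathbf V^T\mathbf V$ with $\mathbf V$ of full row rank. Put $\mathbf u_i=\mathbf v_i/\|\mathbf v_i\|$ and $\mathbf F=\sum_j\mathbf u_j\mathbf u_j^T$. Then
$$
1/x_S(i)=1/(\mathbf u_i^T\mathbf F\mathbf u_i)\le\mathbf u_i^T\mathbf F^{-1}\mathbf u_i .
$$
The right side is the leverage of $\mathbf u_i$ among the $\mathbf u_j$, which gives (4) again.

By (4), fewer than $r\nu$ inliers have score below $\nu$. The remaining inliers span $\mathcal U$ and precede every outlier. ∎

### B. The Leave-One-Out Estimate

Scale $\Gamma$ so that $\|\Gamma\|_F=1$, and put $\rho_j=\|\Gamma\mathbf z_j\|$ and $w_j=\rho_j^{-2}$. The normalized outliers are $\mathbf d_j=\pm\sqrt{w_j}\,\Gamma\mathbf z_j$. By Lemma 6(i), any $m$ of the $\mathbf z_j$ are almost surely linearly independent.

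Work inside $\mathcal U+\mathcal U_o$, and define
$$
\mathbf S=\mathbf D\mathbf D^T,\quad \mathbf S_j=\mathbf S-\mathbf d_j\mathbf d_j^T,\quad
\mathbf R=\Gamma^T\mathbf S^{-1}\Gamma,\quad \mathbf R_j=\Gamma^T\mathbf S_j^{-1}\Gamma .
$$
Block inversion in a basis which starts with the columns of $\Gamma$ gives
$$
\mathbf R=\Big(\mathbf K+\sum_kw_k\mathbf z_k\mathbf z_k^T\Big)^{-1},
$$
and $\mathbf R_j$ is obtained by omitting $k=j$. Here $\mathbf K\succeq0$ is a Schur complement of the inliers' scatter matrix. It is deterministic and has rank $m-q\le r$. In particular, $\mathbf R_j$ is independent of $\mathbf z_j$.

Put $s_j=\mathbf z_j^T\mathbf R_j\mathbf z_j$ and $t=\operatorname{tr}\mathbf R$. The Sherman–Morrison formula gives
$$
\ell_j=\frac{w_js_j}{1+w_js_j},\qquad
\mathbf R\mathbf z_j=(1-\ell_j)\mathbf R_j\mathbf z_j,\qquad
\frac1{\mathbf z_j^T\mathbf R\mathbf z_j}=w_j+\frac1{s_j}. \tag{5}
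$$
Since $\sum_j\ell_j=m-\operatorname{tr}(\mathbf R\mathbf K)$ and $\mathbf K\preceq\mathbf R^{-1}$, we also have
$$
q\le\sum_{j\text{ outlier}}\ell_j\le m. \tag{6}
$$

**Lemma 7.** *Suppose $n\ge(1+\epsilon)m$ and $\delta=L\sqrt n/q\to0$. Then w.h.p., for all $j$,*
$$
\|\mathbf R\|\le\|\mathbf R_j\|\le C/n,\qquad t\ge c(q/n)^2,\qquad s_j=(1+O(\delta))\,t .
$$
*The same holds if $\mathbf K=0$, $q=m$, and every $w_j$ is replaced by one.*

*Proof.* Let $N=\lceil(1-\epsilon/4)n\rceil$, so that $N-m\ge\epsilon n/4$. For a unit vector $\mathbf u$ and $0<s<1$, Lemma 6(i) gives $\mathbb E\exp(-(\mathbf u^T\mathbf z)^2/s^2)\le Cs$. Hence, for a set $J$ of $N$ indices,
$$
\mathbb P\Big(\sum_{k\in J}(\mathbf u^T\mathbf z_k)^2\le s^2n\Big)\le e^n(Cs)^N .
$$
Take a union bound over $J$ and over a $cs$-net of the sphere with at most $(C/s)^m$ points. The total is at most $C^ns^{\epsilon n/4}$, which tends to zero for a small constant $s$. Lemma 6(iii) extends the bound from the net to the sphere. Thus, w.h.p.,
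$$
\sum_{k\in J}\mathbf z_k\mathbf z_k^T\succeq cn\,\mathbf I\quad\text{whenever }|J|\ge N. \tag{7}
$$
Since $\mathbb E\rho_k^2=1$, we have $\mathbb P(w_k<\epsilon/8)\le\epsilon/8$. So w.h.p. at least $N+1$ weights are at least $\epsilon/8$, and (7) gives $\|\mathbf R_j\|\le C/n$.

The matrix $\mathbf R_j-\mathbf R$ has rank one and lies between $0$ and $\mathbf R_j$, so its trace is at most $C/n$. Applying Lemma 6(ii) conditionally to $\mathbf R_j^{1/2}$ gives
$$
|\sqrt{s_j}-\sqrt t|\le CL/\sqrt n\quad\text{for all }j. \tag{8}
$$

Finally, Lemma 6(i) gives
$$
\mathbb E\min(1,\sigma w_j)=\int_0^1\mathbb P(\rho_j^2<\sigma/y)\,dy\le C\sqrt\sigma .
$$
For $\sigma=c(q/n)^2$, the sum $\sum_j\min(1,\sigma w_j)$ has mean and variance at most $q/2$. It is therefore less than $q$ w.h.p. Since $\ell_j\le\min(1,s_jw_j)$, (6) forces $s_j>\sigma$ for some $j$. Now (8) gives $\sqrt t\ge cq/n$, and then $s_j/t=1+O(\delta)$ for all $j$.

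Unit weights satisfy both bounds on the weights used above, which proves the last assertion. ∎

### C. Proof of Theorem 2

Here $q\sim m\asymp n$. By Lemma 7, $c\le t\le C$ and $\beta:=\operatorname{tr}\mathbf R^2\asymp1/n$. For $\mathbf B\succeq0$ independent of $\mathbf z_j$, Lemma 6(ii) gives
$$
\mathbf z_j^T\mathbf B\mathbf z_j=\operatorname{tr}\mathbf B+o(n\|\mathbf B\|). \tag{9}
$$
We use this $O(n)$ times, so all the estimates below hold simultaneously w.h.p.

*Two trace identities.* Put $\mathbf Z=\sum_k\mathbf z_k\mathbf z_k^T$. The matrix $\mathbf R_k^2-\mathbf R^2$ has rank at most two and norm $O(n^{-2})$. By (5) and (9),
$$
\mathbf z_k^T\mathbf R^2\mathbf z_k=(1+o(1))(1-\ell_k)^2\beta .
$$
Sum this over $k$, first with unit weights and then with the weights $w_k$. Since $w_k(1-\ell_k)=\ell_k/s_k$, we obtain
$$
\operatorname{tr}(\mathbf R\mathbf Z\mathbf R)\sim\beta\sum_k(1-\ell_k)^2,\qquad
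t-\operatorname{tr}(\mathbf R\mathbf K\mathbf R)\sim\frac\beta t\sum_k\ell_k(1-\ell_k).
$$
Also $\operatorname{tr}(\mathbf R\mathbf K\mathbf R)\le r\|\mathbf R\|=o(1)$. Therefore
$$
\sum_k\ell_k(1-\ell_k)\sim\frac{t^2}\beta\asymp n,\qquad
1+\frac{\operatorname{tr}(\mathbf R\mathbf Z\mathbf R)}{t^2}=\kappa+o(1). \tag{10}
$$

*Contribution of the outliers.* The point $j$ contributes $1$ to its own score. By (5), the other outliers contribute
$$
\frac{1-\ell_j}{s_j}\sum_{k\ne j}\Big(w_k+\frac1{s_k}\Big)(\mathbf z_k^T\mathbf R_j\mathbf z_j)^2. \tag{11}
$$
The matrix $\mathbf R_j\mathbf K\mathbf R_j\preceq\mathbf R_j$ has rank at most $r$. Thus (9) gives
$$
\sum_{k\ne j}w_k(\mathbf z_k^T\mathbf R_j\mathbf z_j)^2=s_j-\mathbf z_j^T\mathbf R_j\mathbf K\mathbf R_j\mathbf z_j=s_j-o(1).
$$
The matrices $\mathbf R_j(\mathbf Z-\mathbf z_j\mathbf z_j^T)\mathbf R_j$ and $\mathbf R\mathbf Z\mathbf R$ have norm $O(1/n)$, and their difference has rank at most three. The first is independent of $\mathbf z_j$, so
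$$
\sum_{k\ne j}(\mathbf z_k^T\mathbf R_j\mathbf z_j)^2=\operatorname{tr}(\mathbf R\mathbf Z\mathbf R)+o(1).
$$
By (10), expression (11) equals $(1-\ell_j)\kappa+o(1)$.

*Contribution of the inliers.* For an inlier $\mathbf d_i$, define
$$
\mathbf e_i=\frac{\Gamma^T\mathbf S_j^{-1}\mathbf d_i}{(\mathbf d_i^T\mathbf S_j^{-1}\mathbf d_i)^{1/2}},\qquad
\theta_i=\frac{(\mathbf e_i^T\mathbf z_j)^2}{s_j}\le1 .
$$
Sherman–Morrison gives
$$
\frac{H_{ij}^2}{\ell_i\ell_j}=\frac{(1-\ell_j)\theta_i}{1-\ell_j\theta_i}\le\theta_i .
$$
The $\mathbf e_i$ are independent of $\mathbf z_j$, and $\|\mathbf e_i\|^2\le\|\mathbf R_j\|$. Lemma 6(ii), applied to the matrix with rows $\mathbf e_i^T$, gives $\sum_i\theta_i\le CL^2n_i/n=o(\nu)$. This proves the formula for $x_S(j)$.

*Reduction to one dimension.* We have $\ell_j=s_j/(s_j+\rho_j^2)=t/(t+\rho_j^2)+o(1)$. The last fraction is bounded and is Lipschitz in $\log t$, uniformly in $\rho_j$. The law of large numbers for it and its square therefore holds uniformly over $t\in[c,C]$.

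Freeze $t$, let $\rho$ be a fresh copy of $\rho_j$, and put
$$
Y=\frac t{t+\rho^2},\qquad f=\mathbb EY,\qquad p=\mathbb E\,Y(1-Y).
$$
By (6) and (10),
$$
f=1/\gamma+o(1),\qquad p\ge c,\qquad \kappa=(1-f)/p+o(1). \tag{12}
$$

*The bound on $\kappa$.* Let $F$ be the distribution function of $X=\log\rho^2$. Differentiating Lemma 6(iv) at $u=1$ gives, almost everywhere,
$$
F'\ge-\tfrac14(1-F)\log(1-F)\ge\tfrac14F(1-F).
$$
Let $\phi(x)=t/(t+e^x)$. Then $h=-\phi'=\phi(1-\phi)$ is a probability density, and $Y=\int\mathbf 1\{X\le x\}h(x)\,dx$. By Jensen's inequality,
$$
\operatorname{Var}Y\le\int F(1-F)h\le4\int F'h\le4\,\mathbb Eh(X)=4p .
$$
Hence $f(1-f)=\operatorname{Var}Y+p\le5p$, and (12) gives $\kappa\le5\gamma+o(1)$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

By (5), Step 2 turns outlier $j$ into $\mathbf d_j'=\pm\Gamma\mathbf z_j/\sqrt{s_j}$. Its new leverage is
$$
\ell_j'=\max_{\mathbf c}\frac{(\mathbf c^T\mathbf d_j')^2}{\|\mathbf D'^T\mathbf c\|^2}.
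$$
Restrict $\mathbf c$ to $\mathcal U^\perp$. The inliers vanish from the denominator, and $\Gamma^T\mathbf c$ ranges over a fixed $q$-dimensional subspace of $\mathbb R^m$. Let $\mathbf y_j\in\mathbb R^q$ be the projection of $\mathbf z_j$ onto this subspace, in orthonormal coordinates. Lemma 7 gives $\ell_j'\ge(1-C\delta)\tilde\ell_j$, where $\tilde\ell_j$ is the leverage of $\mathbf y_j$ in $[\mathbf y_1\cdots\mathbf y_n]$.

The $\mathbf y_j$ are log-concave with identity second moment. By (5) and the unit-weight case of Lemma 7, the $\tilde\ell_j$ agree up to factors $1+O(\delta)$. They sum to $q$, so $\ell_j'\ge(1-C\delta)q/n$. Now apply Lemma 1. ∎

### E. Proof of Theorem 4

*The extremal law.* Let $\mathcal M(a)=e^{a^2/2}\int_a^\infty e^{-u^2/2}du$ and $Y_*=a^2/(a^2+g^2)$. Then
$$
f_*:=\mathbb EY_*=\int_0^\infty e^{-s}(1+2s/a^2)^{-1/2}ds=a\mathcal M(a).
$$
Since $\mathcal M'=a\mathcal M-1$,
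$$
p_*:=\mathbb E\,Y_*(1-Y_*)=\frac a2\frac{df_*}{da}=\frac{f_*-a^2(1-f_*)}2 .
$$
By (2), $f_*=1/\gamma$, and so $\tau_S=1+(1-f_*)/p_*$.

Birnbaum's inequality $\mathcal M^2+a\mathcal M\ge1$ [22] gives $a^2(1-f_*)\le f_*^2$. Thus $f_*(1-f_*)/2\le p_*<f_*/2$, which proves the bounds on $\tau_S$. The asymptotic formula for $2/a^2$ follows from $\mathcal M(0)=\sqrt{\pi/2}$.

*Success of SNCP.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma^T\Gamma/t$. The Laplace transform of $\rho^2/t$ is $\mathcal L(s)=\prod_k(1+2\lambda_ks)^{-1/2}$, and
$$
\mathbb EY=\int_0^\infty e^{-s}\mathcal L(s)\,ds,\qquad
\mathbb EY^2=\int_0^\infty se^{-s}\mathcal L(s)\,ds .
$$
Choose $b>0$ with $b\mathcal M(b)=f$, and put $\mathcal L_b(s)=(1+2s/b^2)^{-1/2}$. By (12), $b=a+o(1)$.

The function $(\mathcal L(s)^{-2}-1)/s$ is nondecreasing, while the corresponding function for $\mathcal L_b$ is constant. Also $\int e^{-s}(\mathcal L-\mathcal L_b)=0$. Hence there is a finite $s_0$ such that $\mathcal L\ge\mathcal L_b$ before $s_0$ and $\mathcal L\le\mathcal L_b$ after it. Consequently,
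$$
\int_0^\infty se^{-s}(\mathcal L-\mathcal L_b)\,ds=\int_0^\infty(s-s_0)e^{-s}(\mathcal L-\mathcal L_b)\,ds\le0 .
$$
This gives $p\ge p_*-o(1)$, and so $1+\kappa\le\tau_S+o(1)$. Theorem 2 and Lemma 1 give recovery.

*Success of ANCP and LNCP.* Since $f\le\mathbb E(1+\lambda_1g^2)^{-1}$, we have $\lambda_1\le b^{-2}$. Gaussian concentration gives $\max_j\rho_j\le1+\|\Gamma\|\sqrt{(2+o(1))\log n}$ w.h.p. Thus every outlier satisfies
$$
x_A(j)=1+\rho_j^2/s_j\le(1+o(1))\tau_A,
$$
and Lemma 1 applies. For LNCP, use Theorem 3.

*Outliers attaining the bounds.* Take $\mathcal U\perp\mathcal U_o$, so that all hat matrices are block diagonal. In an orthonormal basis of $\mathcal U_o$, let
$$
\Gamma\propto\operatorname{diag}(1,n^{-2},\dots,n^{-2}). \tag{13}
$$
Then $\rho_j^2=\mathbf z_j(1)^2+O(n^{-2})$ for all $j$ w.h.p. By (12), $t\to a^2$ and $p\to p_*$. Moreover, $\max_j\rho_j^2\sim2\log n$. Hence $\max_jx_A(j)\sim\tau_A$ and $\min_j\ell_j\to0$.

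For bounded $\nu$, Theorem 2 now gives $\max_jx_S(j)\to\tau_S$. The outliers' values $\ell_j'$ sum to $m$, so $\max_jx_L(j)\ge n/m$.

*Inliers forcing failure.* Let $\tau$ be the claimed threshold. Take $\epsilon$ small enough that $(1-\epsilon)\tau>1$, and put $r=\lceil\log n\rceil$ and $N=\lceil(1-\epsilon)\tau r\rceil$. Choose a unit-norm tight frame of $N$ vectors in a hyperplane of $\mathcal U$, and add $r-1$ copies of the unit normal of that hyperplane in $\mathcal U$. All three scores of a frame vector equal $N/(r-1)$.

The inlier scores depend only on the inliers, and are continuous at this configuration. Perturb the inliers into general position in $\mathcal U$, changing their scores by at most $1/r$. Then $\nu=N/r$, and Assumption 2 holds. W.h.p. some outlier outranks all $N$ frame vectors. It is preceded by at most $r-1$ inliers, so the method selects an outlier and fails. ∎

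After any fixed number of Tyler steps, the unperturbed frame vectors still have leverage $(r-1)/N$, and the outlier leverages still sum to $m$. The same construction therefore proves the remark following Theorem 4.

### F. Proof of Theorem 5

The map (1) commutes with invertible linear maps of the data, and with rescalings of the columns when the weights are rescaled accordingly. We may thus replace $\mathbf d_j$ by $\mathbf z_j$, taking the nonzero initial weights to be $\rho_j^{-2}$.

For positive weights, consider Hilbert's projective distance
$$
\Delta(\mathbf w,\mathbf w')=\max_j\log\frac{w_j}{w_j'}-\min_j\log\frac{w_j}{w_j'} .
$$

*Step 1: The first iterate.* Apply Lemma 7 to the first $\min(n,2m)$ points, with $L=C\sqrt{\log n}$. For these points, $1/w_j^{(1)}=s_j=(1+O(\eta))t$. For each remaining point, $1/w^{(1)}_j=\mathbf z_j^T\mathbf R\mathbf z_j$ with $\mathbf R$ independent of $\mathbf z_j$. Lemma 6(ii) gives the same estimate there.

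Also, $G_j(\mathbf 1)$ has the law of a ratio $\chi^2_{n-m}/\chi^2_m$. Hence, for some constant $C_1$, w.h.p.
$$
\Delta(\mathbf w^{(1)},\mathbf 1)\le C_1\eta,\qquad \Delta(G(\mathbf 1),\mathbf 1)\le C_1\eta/4. \tag{14}
$$

*Step 2: The Jacobian.* Let $\mathbf c_i$ attain (1). In logarithmic coordinates, the Jacobian of $G$ has zero diagonal and entries
$$
Q_{ij}(\mathbf w)=w_j(\mathbf c_i^T\mathbf z_j)^2/G_i(\mathbf w),\qquad j\ne i .
$$
This matrix is stochastic, so $G$ does not increase $\Delta$.

We claim that if $\Delta(\mathbf w,\mathbf 1)\le\alpha\le1$, then every row of $\mathbf Q(\mathbf w)-\mathbf Q(\mathbf 1)$ has $\ell_1$-norm at most $C\alpha$. Scale the weights into $[1,e^\alpha]$ and put $\mathbf W=\operatorname{diag}(w_j)_{j\ne i}$. The vector $\mathbf p'=(\mathbf c_i^T\mathbf z_j)_{j\ne i}$ minimizes $\|\mathbf W^{1/2}\mathbf p'\|$ over an affine space which does not depend on $\mathbf w$. Let $\mathbf p$ be the minimizer for unit weights, and put $\mathbf e=\mathbf p'-\mathbf p$.

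Optimality gives $\mathbf e^T\mathbf p=\mathbf e^T\mathbf W\mathbf p'=0$. Therefore
$$
\|\mathbf e\|^2\le\mathbf e^T\mathbf W\mathbf e=-\mathbf e^T(\mathbf W-\mathbf I)\mathbf p\le C\alpha\|\mathbf e\|\|\mathbf p\| .
$$
It follows that $\|\mathbf W^{1/2}\mathbf p'-\mathbf p\|\le C\alpha\|\mathbf p\|$. The two rows consist of the squared coordinates of the unit vectors along $\mathbf W^{1/2}\mathbf p'$ and $\mathbf p$, which proves the claim.

*Step 3: Two steps mix almost perfectly.* Let $\Pi$ be the hat matrix of $[\mathbf z_1\cdots\mathbf z_n]$. Its law is invariant under orthogonal conjugation. For $\mathbf Q=\mathbf Q(\mathbf 1)$ and $j\ne i$,
$$
Q_{ij}=\frac{\Pi_{ij}^2}{\Pi_{ii}(1-\Pi_{ii})},\qquad \Pi_{ii}=\frac1{1+G_i(\mathbf 1)} .
$$
By (14), $Q_{jk}=(1+O(\eta))Q_{kj}$. Each row of $\mathbf Q$ consists of the squared coordinates of a uniform unit vector in $\mathbb R^{n-1}$. So all entries are at most $C\log n/n$ w.h.p.

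Fix $i\ne k$. Let $\mathbf u,\mathbf v\in\mathbb R^{n-2}$ have the entries
$$
u_j=\frac{\Pi_{ij}}{\sqrt{\Pi_{ii}(1-\Pi_{ii})}},\qquad
v_j=\frac{\Pi_{kj}}{\sqrt{\Pi_{kk}(1-\Pi_{kk})}},\qquad j\ne i,k .
$$
Their norms are $1-O(\eta)$, and their joint law is rotation invariant. Given the angle between them, their directions can be realized as those of $\mathbf g$ and $\lambda\mathbf g+\mu\mathbf g'$. Here $\mathbf g,\mathbf g'$ are independent standard Gaussian vectors, and the point $(\lambda,\mu)$ on the upper unit semicircle is chosen to produce that angle.

With probability $1-O(n^{-3})$, the coordinate averages of
$$
g^2,\quad gg',\quad g'^2,\quad g^4,\quad g^3g',\quad g^2g'^2
$$
are within $C\sqrt{\log n/n}$ of $1,0,1,3,0,1$. This follows from Bernstein's inequality after truncating the coordinates at $C\sqrt{\log n}$. On this event, whatever $(\lambda,\mu)$ is,
$$
\frac{\sum_ju_j^2v_j^2}{\|\mathbf u\|^2\|\mathbf v\|^2}\ge\frac{3\lambda^2+\mu^2-C\eta}n\ge\frac{1-C\eta}n .
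$$
A union bound gives $(\mathbf Q^2)_{ik}\ge(1-C\eta)/n$ for all $i\ne k$. Thus every row of $\mathbf Q^2$ is within $C\eta$ of the uniform distribution in $\ell_1$.

*Step 4: Contraction.* Let $\mathcal B=\{\mathbf w:\Delta(\mathbf w,\mathbf 1)\le C_1\eta\}$, which is convex in logarithmic coordinates. For $\mathbf w\in\mathcal B$, we have $\Delta(G(\mathbf w),\mathbf 1)\le2C_1\eta$.

The Jacobian of $G^2=G\circ G$ is $\mathbf Q(G(\mathbf w))\mathbf Q(\mathbf w)$. By Steps 2 and 3, any two of its rows are within $C\eta$ in $\ell_1$. Integrating along segments gives
$$
\Delta(G^2(\mathbf w),G^2(\mathbf w'))\le C\eta\,\Delta(\mathbf w,\mathbf w')\quad\text{on }\mathcal B .
$$
Since $\Delta(G^2(\mathbf 1),\mathbf 1)\le C_1\eta/2$ and $\eta\to0$, the map $G^2$ sends $\mathcal B$ into itself. It therefore has a fixed point $\mathbf w^*$ there, unique modulo scale.

The $G^2$-orbits of both $\mathbf 1$ and $G(\mathbf 1)$ converge to $\mathbf w^*$, so $G(\mathbf w^*)\propto\mathbf w^*$. All leverages at $\mathbf w^*$ are thus equal to $m/n$. This is Tyler's equation for $\hat\Sigma=\sum_jw_j^*\mathbf z_j\mathbf z_j^T$.

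Finally, $\mathbf w^{(1)}\in\mathcal B$ and $G$ does not increase $\Delta$. Hence
$$
\operatorname{err}(\Sigma_k)\le\Delta(\mathbf w^{(k)},\mathbf w^*)\le(C\eta)^{\lceil k/2\rceil},
$$
which proves (a).

*Step 5: Tyler's iteration.* Take $\Gamma$ from (13). In the present coordinates and up to scale,
$$
\mathbf T_1=\sum_j\rho_j^{-2}\mathbf z_j\mathbf z_j^T,\qquad
\mathbf T_{k+1}=\sum_j\frac{\mathbf z_j\mathbf z_j^T}{\mathbf z_j^T\mathbf T_k^{-1}\mathbf z_j}.
$$
Leverages are at most one, so $\mathbf T_{k+1}\succeq\mathbf T_k$. W.h.p. $\min_j|\mathbf z_j(1)|\le n^{-3/4}$ and all $\|\mathbf z_j\|^2$ lie in $[m/2,2m]$. Thus $\lambda_{\max}(\mathbf T_k)\ge cn^{3/2}m$.

On the other hand, $\operatorname{tr}(\mathbf T_k^{-1}\mathbf T_{k+1})=n$, so $\det\mathbf T_{k+1}\le(n/m)^m\det\mathbf T_k$. The function $\operatorname{tr}\mathbf X^{1/4}$ is subadditive on positive semidefinite matrices [23], and $\mathbb E|g|^{-1/2}<\infty$. Hence, w.h.p.,
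$$
(\det\mathbf T_1)^{1/m}\le\Big(\frac1m\operatorname{tr}\mathbf T_1^{1/4}\Big)^4
\le\Big(\frac1m\sum_j\frac{\|\mathbf z_j\|^{1/2}}{\rho_j^{1/2}}\Big)^4\le Cm .
$$
This gives $\lambda_{\min}(\mathbf T_k)\le Cm(n/m)^{k-1}$.

By (7), Lemma 6(iii) and $\mathbf w^*\in\mathcal B$, the matrix $\hat\Sigma$ has bounded condition number in these coordinates. Therefore
$$
\operatorname{err}(\mathbf T_k)\ge\tfrac32\log n-k\log(n/m)-C,
$$
which proves (b). ∎
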